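# Bayesian Recurrent Networks as Universal Forecasters: Valid Prediction from an Inconsistent Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of prediction intervals for sparse Bayesian recurrent neural networks (RNNs) assumes Gaussian noise of constant variance, a finite autoregressive order, and fast mixing. We show that the exact posterior predictive distribution needs none of these assumptions when the hidden state is carried along the whole series. With the usual Gaussian likelihood and a Gaussian or mixture Gaussian prior, it learns the true conditional distribution of every stationary process with finite variance and finite entropy rate. Its prediction intervals therefore have asymptotically exact conditional coverage, on average over time. For smooth Markov processes, the sparse prior adaptively attains the minimax rate up to a logarithmic factor. Both results follow from one inequality: on every data sequence, the marginal likelihood of deterministic RNNs nearly dominates the likelihood of every stable RNN with latent noise. The posterior itself behaves in the opposite way. It is inconsistent for the conditional mean whenever the innovations are not Gaussian, and for many innovation laws its draws interpolate the training series.

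## 1 Introduction

A forecast is useful only if its uncertainty can be trusted, and Bayesian neural networks are often chosen for this reason. For time series, Zhang, Sun and Liang [1] gave a theoretical basis for the choice. They derived posterior consistency and asymptotic normality for sparse RNNs, and obtained shorter intervals than conformal methods in their experiments. Their data model is an exponentially mixing autoregression of finite order with i.i.d. Gaussian noise.

Prices, medical signals and epidemic curves rarely fit this model. Their noise may be skewed or heavy-tailed, its variance changes with the past, and the memory can be long. Standard theory suggests what should then happen [4, 5, 6]. The posterior should settle on the best Gaussian approximation, so that the conditional mean is learned and the intervals are wrong.

This paper proves that for an RNN run along the whole series, the intervals are right and the conditional mean is not learned by the posterior draws. We keep the usual architecture, likelihood and family of priors, and establish four results.

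1. The Bayesian RNN competes with every stable stochastic RNN of size $r$, on every polynomially bounded sequence of length $n$, with regret $O(r\log n)$ (Theorem 3.6).
2. Its predictive distribution is consistent for all stationary processes with finite variance and finite entropy rate (Theorem 3.8).
3. It is nearly minimax for smooth transition densities, with unknown smoothness and unknown relevant lags (Theorem 3.9).
4. With non-Gaussian innovations, the posterior is inconsistent and leaves the stable networks. Restricting the prior to those networks destroys predictive consistency (Theorems 3.11 and 3.12).

The mechanism is simple. Two neurons can iterate the doubling map, and so read out one binary digit of a weight at each time step. Under a continuous prior, the unread digits behave like fresh coin tosses. A deterministic Bayesian RNN thus contains latent-variable models, and their likelihoods are much richer than the Gaussian one that was specified.

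## 2 Related Works

**Sparse deep learning.** The theory of the mixture Gaussian prior was developed for independent data in [2, 3] and for time series in [1]. In [1] the network is restarted on short windows and the noise is Gaussian, so our inconsistency result does not contradict that work. Recent neural methods give prediction intervals for additive-noise autoregressions under geometric mixing [8]. Others estimate conditional densities by attaching a mixture density network to an RNN, assuming a finite-dimensional predictive state and decaying dependence [9].

**Uncertainty quantification and universal prediction.** The conditional coverage results for conformal methods in [10, 11, 12] use mixing, Markov or related conditions. Forecasters designed to be consistent for all stationary ergodic processes are classical [13, 14]. What is new here is that an ordinary Bayesian RNN is such a forecaster, even when no single network in the model approximates the truth. Controlling predictive risk through the marginal likelihood is due to Barron [15]; see also [16].

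**Misspecification and chaos.** Grünwald and van Ommen [7] showed that a misspecified Bayes predictive distribution can outperform every member of its model, which they call hypercompression. In our setting the effect persists, and it removes the entire misspecification error. Reading the digits of a real weight is a classical device in the theory of RNNs [17, 18]. Deterministic networks have been used as noise sources [19], and trained RNNs have been observed to imitate randomness through chaos [20]. The closest rigorous result is due to McGoff and Nobel [21, Proposition 4.5], who prove that least squares over dynamical systems of positive entropy can be inconsistent under large noise. These works do not identify the limit of the Bayes predictive distribution. To do so, we bound the prior mass of every chaotic itinerary from below with the correct exponential rate.

## 3 Bayesian RNNs for General Time Series: Theory

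Let $Y_1,Y_2,\dots$ be real observations. We suppose that $Y_{1:n}$ has a Lebesgue density $p_n^*$ for each $n$, and write $f_t^*$ for the conditional density of $Y_t$ given $Y_{1:t-1}$. Differential entropy is denoted by $\mathsf H$, the $N(0,\sigma^2)$ density by $\phi_\sigma$, and the maximum norm by $\|\cdot\|$.

**Assumption 3.1.** The process is strictly stationary, $\mathbb EY_1^2<\infty$, and its entropy rate $\bar{\mathsf H}=\lim_n\mathsf H(Y_{1:n})/n$ exceeds $-\infty$.

**Remark 3.2.** The entropy condition holds, for example, if the $f_t^*$ are uniformly bounded. Conditional heteroskedasticity, multimodality and long memory are allowed. Neither mixing nor ergodicity is assumed.

The working model is the Elman network of width $L=L_n$, started from $z_0=0$ and $y_0=0$:

$$
z_t=\tanh(wy_{t-1}+Vz_{t-1}+b),\qquad \mu_t(\beta)=a^\top z_t+c,\qquad p_{\beta,\sigma}(y_{1:n})=\prod_{t=1}^n\phi_\sigma(y_t-\mu_t(\beta)).\tag{1}
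$$

The vector $\beta=(w,V,b,a,c)$ has $K_n=L_n^2+3L_n+1$ entries, all called weights. Under the prior $\Pi_n$, the weights are i.i.d. with density $\pi_n$, and $\sigma$ is independent of them with a fixed law $\pi_\sigma$. Put $\underline\pi_n(R)=\inf_{|x|\le R}\pi_n(x)$.

The marginal likelihood and the posterior predictive density are

$$
\bar p_n=\int p_{\beta,\sigma}\,d\Pi_n,\qquad \hat f_t(y)=\int\phi_\sigma(y-\mu_t(\beta))\,d\Pi_n(\beta,\sigma\mid Y_{1:t-1}).
$$

We measure the quality of the forecasts by

$$
\mathcal R_n=\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{KL}(f_t^*\,\|\,\hat f_t)=\frac1n\mathrm{KL}(p_n^*\,\|\,\bar p_n),\tag{2}
$$

where the second equality is the chain rule. We use one prior condition for consistency and a more specific one for rates.

**Assumption 3.3.** The law $\pi_\sigma$ has full support on $(0,\infty)$, $L_n\to\infty$, and $\log L_n=O(\log n)$. With $\rho_n=1/(nL_n)$, and for every fixed $R$,

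$$
K_n\log\frac1{\pi_n[-\rho_n,\rho_n]}=o(n),\qquad\log\frac1{\underline\pi_n(R)}=o(n).
$$

**Assumption 3.4.** The law $\pi_\sigma$ is half-Cauchy and $\pi_n=\lambda_n\phi_{\sigma_{1,n}}+(1-\lambda_n)\phi_{\sigma_{0,n}}$. For constants $C_1\ge2$ and $C_2$, with $E_n=n^{C_1}$,

$$
n\le L_n\le n^{C_2},\qquad n^{-C_2}\le\lambda_n\le K_n^{-1},\qquad E_n^7\le\sigma_{1,n}\le n^{C_2},\qquad\sigma_{0,n}\le E_n^{-14}/L_n.
$$

**Remark 3.5.** Assumption 3.4 describes the sparse prior of [1, 2, 3] with polynomial hyperparameters, whose exponents we have not optimized. It implies Assumption 3.3 (see Appendix A.2). Standard Gaussian weights also satisfy Assumption 3.3 whenever $L_n\to\infty$ and $L_n^2\log n=o(n)$. The width may thus grow arbitrarily slowly.

### 3.1 Comparison with Stochastic RNNs

A *stochastic RNN* has $N\ge1$ neurons and receives $k\ge0$ unobserved fair coins $\omega_t\in\{-1,1\}^k$ at each step. With $h_0=0$, its states, outputs and likelihood are

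$$
h_t=\tanh(wy_{t-1}+Vh_{t-1}+G\omega_t+b),\qquad\nu_t=a^\top h_t+c,\qquad q(y_{1:n})=2^{-kn}\sum_{\omega_{1:n}}\prod_{t=1}^n\phi_\sigma(y_t-\nu_t).\tag{3}
$$

Its *size* $r$ is the number of nonzero weights plus $N+k$. Let $h_t(e)$ be the state obtained when a disturbance $e_j$ is added inside the $\tanh$ at each time $j$. The network is *$E$-stable* if

$$
\|h_t(e)-h_t(e')\|\le E\max_{j\le t}\|e_j-e_j'\|\qquad(t\le n)
$$

for all inputs, all coins, and all disturbances bounded by $1/E$. It is *$E$-regular* if, in addition, $N$, $k$, $\sigma$, $1/\sigma$ and the absolute weights are at most $E$.

**Theorem 3.6.** *Let $q$ be the likelihood of an $E$-regular stochastic RNN of size $r\le L_n/2$, where $E\ge10$. Let $0<\rho\le E^{-12}/(L_n+B+1)$ and $\mathcal I=[\sigma(1+1/E),\sigma(1+2/E)]$. For every $y\in[-B,B]^n$,*

$$
\log\frac{q(y)}{\bar p_n(y)}\le8r\log\frac1{2\rho\,\underline\pi_n(E^7)}+K_n\log\frac1{\pi_n[-\rho,\rho]}+\log\frac1{\pi_\sigma(\mathcal I)}+3k\log E+\frac{8n}E.\tag{4}
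$$

*In particular, under Assumption 3.4, with $E=B=E_n$ and $n$ large,*

$$
\log q(y)-\log\bar p_n(y)\le C\,r\log n,\tag{5}
$$

*where $C$ depends only on $C_1$ and $C_2$.*

**Remark 3.7.** The theorem makes no probabilistic assumption on $y$. Since $\tanh$ is 1-Lipschitz, $E$-stability holds if the row sums of $\sum_{j<n}|V|^j$ are at most $E$, where $|V|$ is taken entrywise. So (5) covers contractive networks, and also networks in which $|V|$ has row sums equal to one. The $kn$ latent coins cost only as much as $O(k)$ parameters.

### 3.2 Uncertainty Quantification

**Theorem 3.8 (Universal consistency).** *Under Assumptions 3.1 and 3.3, $\mathcal R_n\to0$. The same holds for the single prior, independent of $n$, that draws the width from a law with unbounded support and then draws standard Gaussian weights.*

To state rates, let $J$ be a finite set of positive lags, let $l=\max J$ (zero if $J$ is empty), and put $d=|J|+1$. For $s\ge1$ and $C_0\ge2$, let $\mathcal P(s,J,C_0)$ consist of the $[0,1]$-valued processes such that $f_t^*\le C_0$ for $t\le l$ and

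$$
f_t^*(y)=f\big(y\mid(Y_{t-j})_{j\in J}\big)\ \text{ for }t>l,\qquad f\ge1/C_0,\qquad\|f\|_{C^s([0,1]^d)}\le C_0.
$$

Here $C^s$ is the Hölder class, with $s=1$ meaning Lipschitz. Stationarity is not required.

**Theorem 3.9 (Adaptive minimax rate).** *Under Assumption 3.4, for every $(s,J,C_0)$ there are $C,c>0$ such that, for large $n$,*

$$
\sup_{\mathcal P(s,J,C_0)}\mathcal R_n\le C\Big(\frac{\log^3n}n\Big)^{2s/(2s+d)}.
$$

*For any forecaster whatsoever, the same supremum is at least $c\,n^{-2s/(2s+d)}$.*

These bounds translate into coverage conditional on the entire observed past. Let $\mathrm{TV}_t$ be the total variation distance between $f_t^*$ and $\hat f_t$.

**Corollary 3.10.** *Let $\mathcal C_t$ be any prediction set, determined by $Y_{1:t-1}$, with $\int_{\mathcal C_t}\hat f_t=1-\alpha$. Then*

$$
\frac1n\sum_{t=1}^n\mathbb E\,\big|P(Y_t\in\mathcal C_t\mid Y_{1:t-1})-(1-\alpha)\big|\le\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{TV}_t\le\sqrt{\mathcal R_n/2}.
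$$

*The shortest such interval is no longer than any interval of true conditional probability at least $1-\alpha+\mathrm{TV}_t$. For joint predictive sets for $Y_{t:t+H-1}$, with the sum over $t\le n-H+1$, the coverage bound is $\sqrt{H\mathcal R_n/2}$.*

*Proof.* The display follows from Pinsker's and Jensen's inequalities. An interval of true probability at least $1-\alpha+\mathrm{TV}_t$ has predictive probability at least $1-\alpha$, which gives the length claim. Finally, each expected $H$-step divergence is a sum of $H$ terms of (2), and each term is used at most $H$ times. ∎

### 3.3 Posterior Inconsistency

Extend the stationary process to negative times. Let $\eta=Y_1-\mathbb E(Y_1\mid Y_0,Y_{-1},\dots)$ be the innovation and $v=\mathbb E\eta^2$ its variance. Define the variance of its largest Gaussian factor by

$$
v_G=\sup\{\varsigma^2:\ \eta\overset d=W+\varsigma Z\text{ for some }W\text{ independent of }Z\sim N(0,1)\}.
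$$

In such a decomposition $\operatorname{Var}W=v-\varsigma^2$, so $v_G<v$ unless $\eta$ is Gaussian. For bounded, Laplace and Student innovations, $v_G=0$. With $\mu_t^*=\mathbb E(Y_t\mid Y_{1:t-1})$, define the fitting error and the estimation error of a network by

$$
\mathrm{MSFE}_n(\beta)=\frac1n\sum_{t=1}^n(Y_t-\mu_t(\beta))^2,\qquad\Delta_n^2(\beta)=\frac1n\sum_{t=1}^n(\mu_t(\beta)-\mu_t^*)^2.
$$

**Theorem 3.11.** *Suppose that Assumptions 3.1 and 3.3 hold and that the process is ergodic. For every $\varepsilon>0$,*

$$
\mathbb E\,\Pi_n\Big(\sigma^2\le v_G+\varepsilon,\ \ |\mathrm{MSFE}_n-\sigma^2|\le\varepsilon,\ \ |\Delta_n^2+\sigma^2-v|\le\varepsilon\ \Big|\ Y_{1:n}\Big)\to1.
$$

*Hence the posterior is inconsistent for the conditional mean whenever $\eta$ is not Gaussian. If $v_G=0$, then $\sigma\to0$, $\mathrm{MSFE}_n\to0$ and $\Delta_n^2\to v$ in posterior probability.*

The next result shows that instability is responsible for both the success and the failure. Let $r_n,F_n\ge1$ satisfy $r_n\log(nL_nF_n)=o(n)$. Consider the $F_n$-stable networks (1) that have at most $r_n$ nonzero weights, all bounded by $F_n$. Let $\mathcal S_n$ be the set of $\beta$ within distance $(nL_nF_n)^{-3}$ of such a network.

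**Theorem 3.12.** *Under the conditions of Theorem 3.11, suppose that $\eta$ is not Gaussian. Then $\mathbb E\,\Pi_n(\beta\in\mathcal S_n\mid Y_{1:n})\to0$. Moreover, every sequence of priors supported on $\mathcal S_n\times(0,\infty)$ has*

$$
\liminf_n\mathcal R_n\ge\tfrac12\log(2\pi ev)-\bar{\mathsf H}\ge\mathrm{KL}\big(\mathrm{law}(\eta)\,\|\,N(0,v)\big)>0.\tag{6}
$$

**Remark 3.13.** Since $\mathbb E(Y_t-\mu_t(\beta))^2\ge v$ for every fixed $\beta$, the lower bound (6) also applies to $\inf_{\beta,\sigma}n^{-1}\mathrm{KL}(p_n^*\|p_{\beta,\sigma})$. The truth is therefore outside the Kullback–Leibler closure of the model. Theorem 3.8 cannot be proved by the usual argument of placing prior mass near one good network.

## 4 Computation

The equal-tailed interval covered by Corollary 3.10 is obtained as follows.

- Form the posterior given $Y_{1:t-1}$, running (1) from time one without resetting the state.
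- Average the distribution function of $N(\mu_t(\beta),\sigma^2)$ over this posterior.
- Report the $\alpha/2$ and $1-\alpha/2$ quantiles of the average.

A normal approximation cannot replace these steps. For an illustration, take a stationary ergodic solution of the exponential autoregression used in [1],

$$
Y_t=(0.8-1.1e^{-50Y_{t-1}^2})Y_{t-1}+\eta_t,
$$

but let $\eta_t$ be uniform on $[-\sqrt3,\sqrt3]$. Even with the true mean and variance, the Gaussian 90% interval has coverage $1.645/\sqrt3\approx95\%$, and the Gaussian 50% interval has coverage about 39%. The posterior predictive intervals attain both nominal levels in the sense of Corollary 3.10. Meanwhile the posterior of $\sigma^2$ concentrates at zero, although the true noise variance is one. The model reports all of the noise as uncertainty about its weights.

## 5 Discussion

The exact Bayesian RNN gives valid predictive distributions far outside its nominal model. Posterior consistency is not needed for this, and with non-Gaussian innovations it fails. The usual division of predictive variance into noise and parameter uncertainty then loses its meaning, even though the predictive distribution is consistent. Theorems 3.6–3.11 also hold for LSTM networks, as shown in Appendix D.

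The results have three main limitations. First, they concern the exact posterior with real-valued weights, and the proof uses order $n$ digits of a few weights. We make no claim that gradient methods, variational methods or finite-precision samplers reach this posterior. Second, the coverage guarantee is an average over forecast times. Third, when $v_G>0$, Theorem 3.11 bounds $\sigma^2$ but does not identify its limit.

---

# Appendix

## A Simulation of Latent Noise by Deterministic RNNs

### A.1 The Simulating Network

Fix an $E$-regular network (3) and an input sequence $y$. Set

$$
\delta=E^{-2},\qquad M=E^4,\qquad\Gamma=1+7\delta,\qquad\Lambda=2+8\delta,\qquad\kappa=E^{-12}.
$$

Split the state of (1) into a clock $\tau_t\in\mathbb R$, two blocks $\ell_t,\chi_t\in\mathbb R^k$, a copy $h_t\in\mathbb R^N$ of the stochastic network, and idle neurons $o_t$. This is possible because $N+2k+1\le2r\le L$.

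A *seed* is a pair $(S,\Omega)\in[-2,2]^k\times\{-1,1\}^k$. Write $I_t=1-\tau_{t-1}/\tanh1$. Let $\beta^\circ(S,\Omega)$ be the network with output $a^\top h_t+c$ and the following pre-activations:

$$
\begin{aligned}
\tau_t&:\ 1,\qquad\qquad o_t:\ 0,\\
\ell_t&:\ \delta\,(\Lambda\ell_{t-1}/\delta-\Gamma\chi_{t-1}+SI_t),\\
\chi_t&:\ M(\Lambda\ell_{t-1}/\delta-\Gamma\chi_{t-1}+SI_t),\\
h_t&:\ wy_{t-1}+Vh_{t-1}+G\chi_{t-1}+b+G\Omega I_t.
\end{aligned}
$$

Its weights are bounded by $3E^6$. They vanish outside a set $\gamma$ of at most $8r$ positions, which does not depend on the seed. We have $I_1=1$ and $I_t=0$ afterwards, so the seed acts as an initial condition. The block $\ell$ is nearly linear, and $\chi$ nearly computes a sign.

The prior never produces these weights exactly, so the construction must tolerate errors. A *perturbation* adds a vector $p_t=p_t(z_{1:t-1},S,\Omega)$ to the pre-activations at time $t$. We require that $p_1$ is constant, that $\|p_t\|\le\kappa$, and that $p_t$ is $\kappa$-Lipschitz in $(z_{1:t-1},S)$ on $[-1,1]^{L(t-1)}\times[-2,2]^k$.

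**Lemma A.1.** *For every perturbation there are disjoint sets of seeds $\mathcal A_\omega$, indexed by the coin sequences $\omega=\omega_{1:n}$, with the following properties. Under the uniform law on seeds,*

$$
P(\mathcal A_\omega)\ge2^{-kn}E^{-3k}e^{-5n/E}.
$$

*On $\mathcal A_\omega$, the perturbed network satisfies $|a^\top h_t+c-\nu_t|\le6E^{-5}$ for all $t\le n$, where $\nu_t$ is the output of (3) with coins $\omega$.*

*Proof.* Fix $\omega$, take $\Omega=\omega_1$, and append $\omega_{n+1}=(1,\dots,1)$.

**Step 1: rewriting the dynamics.** Let $\xi$ be the vector that multiplies $I_t$ in the pre-activations. Its nonzero blocks are $\delta S$, $MS$ and $G\Omega$, so $\|\xi\|\le2M$. Put $\tilde p_1=p_1$, and $\tilde p_t=p_t+\xi I_t$ for $t\ge2$. Superscripts will denote blocks.

Since $\tau_t=\tanh(1+p_t^\tau)$, for $t\ge2$ the quantity $I_t$ is bounded by $2\kappa$ and is $2\kappa$-Lipschitz in the earlier states and $S$. Therefore, for two runs with seeds $S$ and $S^*$,

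$$
\|\tilde p_t\|\le5E^{-8},\qquad\|\tilde p_t-\tilde p_t^*\|\le10E^{-8}\max\Big(\|S-S^*\|,\ \max_{j<t}\|z_j-z_j^*\|\Big).\tag{7}
$$

Let $\delta u_t$ be the perturbed pre-activation of $\ell_t$. The perturbed network is then equivalent to the state equations

$$
\begin{gathered}
\tau_t=\tanh(1+\tilde p_t^\tau),\qquad o_t=\tanh\tilde p_t^o,\qquad\ell_t=\tanh(\delta u_t),\\
\chi_t=\tanh(Mu_t+\tilde p_t^\chi-E^6\tilde p_t^\ell),\qquad h_t=\tanh(wy_{t-1}+Vh_{t-1}+G\omega_t+b+e_t),
\end{gathered}\tag{8}
$$

where $e_1=\tilde p_1^h$ and $e_t=G(\chi_{t-1}-\omega_t)+\tilde p_t^h$ for $t\ge2$, together with

$$
u_1=S+p_1^\ell/\delta,\qquad u_{t+1}=\Lambda\tanh(\delta u_t)/\delta-\Gamma\chi_t+\tilde p_{t+1}^\ell/\delta.\tag{9}
$$

By (7), $\|\tilde p_t^\chi-E^6\tilde p_t^\ell\|\le1$. If $\omega_{t+1}u_t\ge\delta$ coordinatewise, the argument of $\chi_t$ thus has sign $\omega_{t+1}$ and modulus at least $E^2-1$. For $E\ge10$ we have

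$$
\max(1-\tanh x,\ \tanh'x)\le4e^{-2x}\le E^{-20}\qquad(x\ge E^2-1).\tag{10}
$$

**Step 2: one seed produces $\omega$.** Let $\mathcal U$ be the box of sequences $u_{1:n}$ with $2\delta\le\omega_{t+1}u_t\le1$ coordinatewise. Given $u\in\mathcal U$, set $S=u_1-p_1^\ell/\delta$ and compute the states successively from (8), ignoring the recursion in (9). These states depend continuously on $u$, and the first bound in (7) still holds. For $t<n$, define

$$
R_t(u)=\Lambda\big(\tanh(\delta u_t)/\delta-u_t\big)-\Gamma(\chi_t-\omega_{t+1})+\tilde p_{t+1}^\ell/\delta.
$$

Using $|\tanh x-x|\le|x|^3/3$, (7) and (10), we get $\|R_t\|\le E^{-4}+2E^{-20}+5E^{-6}\le\delta$. Now put

$$
\Psi(u)_t=\frac{u_{t+1}+\Gamma\omega_{t+1}-R_t(u)}\Lambda\quad(t<n),\qquad\Psi(u)_n=u_n.
$$

For $t<n$, each coordinate of $\omega_{t+1}\Psi(u)_t$ lies between $(\Gamma-1-\delta)/\Lambda\ge2\delta$ and $(\Gamma+1+\delta)/\Lambda=1$. So $\Psi$ maps $\mathcal U$ continuously into itself, and Brouwer's theorem gives a fixed point $u^*$. The fixed-point equation is the recursion in (9). Hence $u^*$ is a true run of the perturbed network, and its seed satisfies $\|S^*\|\le1+\kappa/\delta$.

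**Step 3: a cube of seeds produces $\omega$.** Put $\Lambda_1=2+10\delta$, and let $\|S-S^*\|\le\delta\Lambda_1^{-n}$. This cube lies in $[-2,2]^k$. Define

$$
U_t=\max_{j\le t}\|u_j-u_j^*\|,\qquad Z_t=\max_{j\le t}\|z_j-z_j^*\|.
$$

We prove by induction that

$$
U_t\le\Lambda_1^{t-1}\|S-S^*\|\qquad\text{and}\qquad Z_{t-1}\le U_t.\tag{11}
$$

For $t=1$ this holds because $U_1=\|S-S^*\|$ and $Z_0=0$.

Assume (11) at time $t$. Then $U_t\le\delta$, so $\omega_{j+1}u_j\ge\delta$ for $j\le t$, and (10) applies to both runs. From (7), (8) and (10) we obtain, for $j\le t$,

$$
\|\tilde p_j-\tilde p_j^*\|\le10E^{-8}U_t,\qquad\|\ell_j-\ell_j^*\|\le\delta U_t,\qquad\|\chi_j-\chi_j^*\|\le2E^{-16}U_t.
$$

The absolute row sums of $G$ are at most $E^2$. Hence

$$
\|e_j\|,\ \|e_j^*\|\le6E^{-8},\qquad\|e_j-e_j^*\|\le U_t/E.\tag{12}
$$

Stability gives $\|h_j-h_j^*\|\le U_t$. The clock and the idle neurons differ by at most $10E^{-8}U_t$. Thus $Z_t\le U_t$. Finally, (9) gives

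$$
\|u_{t+1}-u_{t+1}^*\|\le(\Lambda+4E^{-16}+10E^{-6})U_t\le\Lambda_1U_t,
$$

which completes the induction.

**Step 4: conclusion.** Let $\mathcal A_\omega$ be this cube times $\{\omega_1\}$. On this set, $\omega_1=\Omega$ and $\omega_{t+1}=\operatorname{sign}u_t$, so different $\omega$ give disjoint sets. Since $k\le E$,

$$
P(\mathcal A_\omega)=2^{-k}\Big(\frac{\delta\Lambda_1^{-n}}2\Big)^k=2^{-kn}\Big(\frac\delta4\Big)^k(1+5\delta)^{-kn}\ge2^{-kn}E^{-3k}e^{-5n/E}.
$$

By (12) and stability, $h_t$ is within $6E^{-7}$ of the undisturbed state of (3). The output bound follows from $\sum_i|a_i|\le E^2$. ∎

### A.2 Proof of Theorem 3.6

Fix $\theta\in[-\rho,\rho]^{K_n}$. Because $\rho(L+B+1)\le\kappa$, replacing $\beta^\circ$ by $\beta^\circ+\theta$ is a perturbation in the above sense. The change in the output weights alters the output by at most a further $\kappa$. On $\mathcal A_\omega$ we therefore have $|\mu_t(\beta^\circ+\theta)-\nu_t|\le E^{-4}$.

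For $\sigma'\in\mathcal I$ we have $\sigma'^2-\sigma^2\ge2E^{-3}$. If $|\mu-\nu|\le E^{-4}$, maximizing a quadratic gives

$$
\sup_x\log\frac{\phi_\sigma(x-\nu)}{\phi_{\sigma'}(x-\mu)}=\log\frac{\sigma'}\sigma+\frac{(\mu-\nu)^2}{2(\sigma'^2-\sigma^2)}\le\frac3E.
$$

Summing over the disjoint sets $\mathcal A_\omega$ yields

$$
\mathbb E_{S,\Omega}\,p_{\beta^\circ(S,\Omega)+\theta,\,\sigma'}(y)\ge E^{-3k}e^{-8n/E}q(y).\tag{13}
$$

Now draw the coordinates of $\theta$ independently. Those in $\gamma$ are uniform on $[-\rho,\rho]$, and the others follow $\pi_n$ conditioned on $[-\rho,\rho]$. Draw $\sigma'$ from $\pi_\sigma$ conditioned on $\mathcal I$. Given any seed, the density of $(\beta^\circ+\theta,\sigma')$ with respect to $\Pi_n$ is at most

$$
\big(2\rho\,\underline\pi_n(E^7)\big)^{-8r}\ \pi_n[-\rho,\rho]^{-K_n}\ \pi_\sigma(\mathcal I)^{-1},
$$

where we used $2\rho\,\underline\pi_n(E^7)\le1$. Averaging (13) over $(\theta,\sigma')$ proves (4).

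Under Assumption 3.4, take $\rho=E_n^{-13}/L_n$. Then $\rho/\sigma_{0,n}\ge n$, so for large $n$,

$$
\pi_n[-\rho,\rho]\ge1-2/K_n,\qquad\underline\pi_n(E_n^7)\ge n^{-2C_2}/5,\qquad\pi_\sigma(\mathcal I)\ge cE_n^{-4}.
$$

These bounds give (5). They also verify Assumption 3.3. ∎

## B Proofs on Uncertainty Quantification

Both upper bounds use stochastic RNNs of the following form. Let $x_t=(y_{t-1},\dots,y_{t-l})$, padded with zeros, and let

$$
T(x)=(x_1,\ \tanh x_2,\ \tanh\tanh x_3,\ \dots).
$$

The map $T$ is a smooth diffeomorphism onto its image. The delay line $h_t^1=\tanh y_{t-1}$, $h_t^i=\tanh h_{t-1}^{i-1}$ makes $T(x_t)$ available to the other neurons at time $t$.

For $u\in[0,1]$, let $u^{(k)}$ be the midpoint of its dyadic interval of length $2^{-k}$. If $u$ is uniform, then $u^{(k)}$ has the law of $\frac12+\sum_{j\le k}2^{-j-1}\omega_{t,j}$. So for any feedforward tanh network $F$ with one hidden layer,

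$$
q(y_{1:n})=\prod_tq(y_t\mid x_t),\qquad q(y\mid x)=\int_0^1\phi_\sigma\big(y-F(u^{(k)},T(x))\big)\,du\tag{14}
$$

is the likelihood of a stochastic RNN. Its matrix $|V|$ is nilpotent. By Remark 3.7, it is stable with constant $1+l^2W$ for every $n$, where $W$ bounds the inner weights of $F$.

### B.1 Proof of Theorem 3.8

Let $X=(Y_l,\dots,Y_1)$, $Y=Y_{l+1}$ and $\mathsf H_l=\mathsf H(Y\mid X)$. Under Assumption 3.1 these entropies are finite and decrease to $\bar{\mathsf H}$.

**Lemma B.1.** *For every $l$ and $\varepsilon>0$, some kernel (14) satisfies $\mathbb E[-\log q(Y\mid X)]\le\mathsf H_l+\varepsilon$.*

*Proof.* Let $f$ be the conditional density of $Y$ given $X$. Put $g=(1-\alpha)f+\alpha\phi_1$, with $\alpha>0$ so small that $-\log(1-\alpha)<\varepsilon/2$. For $\sigma\le1$ we have $-\log(g*\phi_\sigma)(y\mid x)\le C_\alpha+y^2/2$. Also $g*\phi_\sigma\to g$ almost everywhere as $\sigma\to0$. By the reverse Fatou lemma, we can fix $\sigma$ such that

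$$
\mathbb E[-\log(g*\phi_\sigma)(Y\mid X)]\le\mathsf H_l+\varepsilon/2.
$$

For $A\in L^2(du\otimes P_X)$, define

$$
\mathcal L(A)=\mathbb E\Big[-\log\int_0^1\phi_\sigma(Y-A(u,X))\,du\Big].
$$

The conditional quantile function $Q$ of $g$ belongs to this space, and the previous display says that $\mathcal L(Q)\le\mathsf H_l+\varepsilon/2$.

The functional $\mathcal L$ is continuous. Indeed, along an $L^2$-convergent sequence, the variable inside the expectation converges in probability. By Jensen's inequality, it lies between $\log(\sqrt{2\pi}\sigma)$ and

$$
\log(\sqrt{2\pi}\sigma)+\sigma^{-2}\Big(Y^2+\int_0^1A(u,X)^2du\Big),
$$

so it is uniformly integrable.

Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of any finite measure [22, Theorem 1]. Since $T$ is injective, functions $F(u,T(x))$ approximate $Q$ in $L^2$. Each such $F$ is Lipschitz, so replacing $u$ by $u^{(k)}$ changes it uniformly little for large $k$. Continuity of $\mathcal L$ finishes the proof. ∎

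Fix $\varepsilon>0$. Choose $l$ with $\mathsf H_l\le\bar{\mathsf H}+\varepsilon$, and take $q$ from Lemma B.1. Since $F$ is bounded, the first $l$ factors have finite expected logarithms. By stationarity,

$$
\mathbb E[-\log q(Y_{1:n})]\le n(\bar{\mathsf H}+2\varepsilon)+O(1).
$$

Fix $E\ge\max(10,8/\varepsilon)$ so large that this network is $E$-regular for every $n$. Let $\mathcal B=\{\max_{t\le n}|Y_t|>\sqrt n\}$. Then $P(\mathcal B)\le nP(Y_1^2>n)\to0$. For large $n$, Theorem 3.6 applies with $B=\sqrt n$ and $\rho=\rho_n$. By Assumption 3.3,

$$
-\log\bar p_n\le-\log q+\varepsilon n+o(n)\quad\text{on }\mathcal B^c.
$$

Since $\log q\le Cn$, we also have $\mathbb E[-\log q;\mathcal B^c]\le\mathbb E[-\log q]+o(n)$.

On $\mathcal B$, restrict the prior to $\|\beta\|\le\rho_n$ and $\sigma\in[1,2]$. There $|\mu_t|\le1$, so

$$
-\log\bar p_n\le o(n)+\sum_t(3+Y_t^2).
$$

The variables $Y_t^2$ are uniformly integrable, so the expectation of this bound over $\mathcal B$ is $o(n)$.

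Adding the two contributions and subtracting $\mathsf H(Y_{1:n})\ge n\bar{\mathsf H}$ gives $\limsup\mathcal R_n\le3\varepsilon$.

For the prior with random width, restrict to one fixed width $L\ge2r$ of positive probability. This costs a constant in $-\log\bar p_n$, and the argument is otherwise unchanged. ∎

### B.2 Approximation with Polynomially Bounded Weights

Approximation rates for shallow networks are classical [23, 24]. We need a version with explicit weight bounds and very small error, which we derive from Petrushev's ridge decomposition [24].

**Lemma B.2.** *Let $P$ be a real polynomial of degree at most $m$, with $m\ge4$, that is bounded by one on the Euclidean unit ball of $\mathbb R^d$. For each integer $\nu\ge1$, there is a tanh network $F$ with one hidden layer of at most $Cm^d\nu$ neurons such that*

$$
|F-P|\le Cm^{2d+1}(e^{-m/2}+4^{-\nu})
$$

*on the ball of radius $1/4$. Its inner weights are at most $m$ and its outer weights are at most $Cm^{2d}$. The constant $C$ depends only on $d$.*

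*Proof.* First consider a univariate polynomial $p$ of degree at most $m$, bounded by one on $[-1,1]$. Bernstein's bound $|p(z)|\le|z+\sqrt{z^2-1}|^m$, with the branch of modulus at least one, gives $|p(z)|\le C$ for $|\operatorname{Re}z|\le3/4$ and $|\operatorname{Im}z|\le3/m$.

Let $|x|\le1/4$. Integrate $p(z)\,m\coth(m(z-x))$ around the rectangle $|\operatorname{Re}z|\le1/2$, $|\operatorname{Im}z|\le\pi/(2m)$. The only pole inside is $x$, with residue $p(x)$. On the vertical sides, $\coth$ equals $\pm1+O(e^{-m/2})$. On the horizontal sides, use $\coth(\zeta\pm i\pi/2)=\tanh\zeta$. This gives

$$
p(x)=c_0+\int_{-1/2}^{1/2}\varphi(t)\tanh(m(x-t))\,dt+O(e^{-m/2}),
$$

where $c_0$ is a real constant with $|c_0|\le C$, and

$$
\varphi(t)=\frac m{2\pi i}\Big[p\Big(t+\frac{i\pi}{2m}\Big)-p\Big(t-\frac{i\pi}{2m}\Big)\Big]
$$

is a real polynomial.

The integrand is holomorphic in $t$ and bounded by $Cm$ within distance $1/m$ of $[-1/2,1/2]$. Split this interval into $m$ equal parts. On each part, the integrand is within $Cm4^{-\nu}$ of its Taylor polynomial of degree $2\nu-1$ about the midpoint. Apply $\nu$-point Gauss quadrature on each part. The result is a network with $m\nu$ neurons, inner weights at most $m$, outer weights at most $C$, and error at most $Cm(e^{-m/2}+4^{-\nu})$.

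Now let $d\ge2$, and let $C_i^{d/2}$ be the Gegenbauer polynomials. By [25, Proposition 3.1], the reproducing kernel of the orthogonal polynomials of degree $i$, for the uniform law on the ball, is

$$
\frac{2i+d}d\int_{S^{d-1}}C_i^{d/2}(\xi\cdot x)\,C_i^{d/2}(\xi\cdot x')\,d\xi,
$$

where $d\xi$ is the uniform law on the sphere. By Carathéodory's theorem, the sphere has a cubature rule of degree $2m$ with $O(m^{d-1})$ nodes $\xi_j$ and positive weights $\alpha_j$ summing to one. Hence $P(x)=\sum_j\alpha_jp_j(\xi_j\cdot x)$, where, with $X'$ uniform on the ball,

$$
p_j(t)=\sum_{i\le m}\frac{2i+d}d\,C_i^{d/2}(t)\ \mathbb E\big[P(X')C_i^{d/2}(\xi_j\cdot X')\big].
$$

On $[-1,1]$ we have $|C_i^{d/2}|\le\binom{i+d-1}i$, so $|p_j|\le Cm^{2d}$. Apply the univariate construction to each $p_j$. ∎

### B.3 Proof of Theorem 3.9

Constants may depend on $(s,J,C_0)$ and on $C_1,C_2$. In this proof, $x$ denotes the vector of relevant lags.

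**Upper bound.** Let $Q(u,x)$ be the quantile function of $f(\cdot\mid x)$. Since $s\ge1$ and $f\ge1/C_0$, the inverse function theorem shows that $Q$ has bounded $C^s$ norm. The same is then true of $\partial_uQ=1/f(Q\mid x)$. These bounds persist in the coordinates $(u,T(x))$, which range over a box in $[0,1]^d$.

In these coordinates, extend $\partial_uQ$ to a $C^s$ function on the cube $[-4\sqrt d,4\sqrt d]^d$. Jackson's theorem gives a polynomial $P_0$ of degree at most $m-1$ that is within $Cm^{-s}$ of it on the cube. Suppressing $x$, put

$$
P(u)=u+\int_0^uP_0-u\int_0^1P_0.
$$

This polynomial has degree at most $m$ and is bounded by $C$ on the cube. It satisfies $P(0)=0$ and $P(1)=1$. Because $\int_0^1\partial_uQ=1$, on the original box we have

$$
|P-Q|+|\partial_uP-\partial_uQ|\le Cm^{-s}.
$$

For large $m$, $P$ is therefore an increasing bijection of $[0,1]$. Let $g(\cdot\mid x)$ be the density of $P(U)$ for uniform $U$. At $y=P(u)$, since $f$ is Lipschitz,

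$$
g(y\mid x)=\frac1{\partial_uP(u)}=f(Q(u)\mid x)+O(m^{-s})=f(y\mid x)+O(m^{-s}).
$$

Take $\sigma=1/n$ and $g_\sigma=g*\phi_\sigma$. Then $g_\sigma\ge c$ on $[0,1]$, its mass outside $[0,1]$ is $O(\sigma)$, and $|g_\sigma-f*\phi_\sigma|\le Cm^{-s}$. Extended by zero, $f(\cdot\mid x)$ is bounded and has bounded variation, so $\int(f*\phi_\sigma-f)^2\le C\sigma$. It follows that, uniformly in $x$,

$$
\mathrm{KL}(f\|g_\sigma)\le\chi^2(f\|g_\sigma)\le C(m^{-2s}+n^{-1}).\tag{15}
$$

Choose $m=\lceil(n/\log^3n)^{1/(2s+d)}\rceil$ and $k=\nu=\lceil3\log_2n\rceil$. After rescaling, Lemma B.2 gives a network with $|F(u^{(k)})-P(u)|\le Cn^{-3}$ on the box. The kernel (14) thus satisfies

$$
q(y\mid x)\ge e^{-C/n}g_\sigma(y\mid x)\qquad(0\le y\le1).
$$

The first $l$ observations contribute $O(1)$ to the divergence. By (15), $\mathrm{KL}(p_n^*\|q)\le C(nm^{-2s}+1)$.

This stochastic RNN has $O(m^d\log n)$ neurons, each with $O(\log n)$ nonzero weights. So its size is $r=O(m^d\log^2n)=o(n)$. Its weights are $O(m^{2d})=o(n^2)$ and its stability constant is $O(m)$. It is therefore $E_n$-regular for large $n$, and (5) gives

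$$
\mathcal R_n\le C\big(m^{-2s}+m^d\log^3n/n\big).
$$

This is the stated upper bound.

**Lower bound.** We use the mutual information method, as in [16]. Let $m=\lceil n^{1/(2s+d)}\rceil$. Take a smooth nonzero function $\psi$ supported in $(0,1)^d$ with $\int\psi(y,x)\,dy=0$. Put $\psi_j=\psi(m\,\cdot-j)$ for $j\in\{0,\dots,m-1\}^d$. For independent fair signs $\vartheta_j$, let

$$
f_\vartheta=1+c\,m^{-s}\sum_j\vartheta_j\psi_j,
$$

and let $Y_{1:l}$ be uniform. For small $c$, these processes belong to the class and $1/2\le f_\vartheta\le2$.

Let $X_t=(Y_{t-i})_{i\in J}$, and define

$$
T_j=\sum_{l<t\le n}\psi_j(Y_t,X_t),\qquad A_j=\sum_{l<t\le n}\int\psi_j(y,X_t)^2dy.
$$

Given $\vartheta$, the difference $T_j-cm^{-s}\vartheta_jA_j$ is a sum of martingale differences, with variance at most $2\mathbb E(A_j\mid\vartheta)$. Any $l$ consecutive observations have conditional density between $2^{-l}$ and $2^l$ given the earlier ones. Hence $\mathbb EA_j\asymp nm^{-d}\asymp m^{2s}$ and $\mathbb EA_j^2\le Cm^{4s}$.

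It follows that $\mathbb E\vartheta_jT_j\asymp m^s$ and $\mathbb ET_j^2\le Cm^{2s}$. By the Pinsker and Cauchy–Schwarz inequalities, the mutual information satisfies

$$
I(\vartheta_j;Y_{1:n})\ge\frac12\mathbb E\big[\mathbb E(\vartheta_j\mid Y_{1:n})^2\big]\ge\frac{(\mathbb E\vartheta_jT_j)^2}{2\,\mathbb ET_j^2}\ge c'>0.
$$

Independence of the signs gives $I(\vartheta;Y_{1:n})\ge c'm^d$. For any forecaster, the average of $n\mathcal R_n$ over $\vartheta$ is at least this mutual information. Since $m^d/n\asymp n^{-2s/(2s+d)}$, the lower bound follows. ∎

## C Proofs on Posterior Inconsistency

Put $\tilde\eta_t=Y_t-\mu_t^*$, and let $\eta_t$ be the stationary sequence of innovations. Martingale convergence and stationarity give $\mathbb E(\tilde\eta_t-\eta_t)^2\to0$. In particular, the $\tilde\eta_t^2$ are uniformly integrable. By the ergodic theorem, for every bounded continuous $g$,

$$
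\frac1n\sum_t\tilde\eta_t^2\to v,\qquad\frac1n\sum_tg(\tilde\eta_t)\to\mathbb Eg(\eta)\qquad\text{in probability.}\tag{16}
$$

### C.1 Proof of Theorem 3.11

Consider two joint laws of $(y,\beta,\sigma)$:

$$
\mathbb P=p_n^*(y)\,dy\ \Pi_n(d\beta,d\sigma\mid y),\qquad\mathbb Q=\bar p_n(y)\,dy\ \Pi_n(d\beta,d\sigma\mid y).
$$

By Theorem 3.8, $\mathrm{KL}(\mathbb P\|\mathbb Q)=n\mathcal R_n=o(n)$. For any event $A$, the data-processing inequality gives

$$
\mathbb P(A)\log\frac1{\mathbb Q(A)}\le n\mathcal R_n+\log2.
$$

So events of exponentially small $\mathbb Q$-probability have vanishing $\mathbb P$-probability.

Regard $\mu_t^*$ as a fixed measurable function of $y_{1:t-1}$. Under $\mathbb Q$, given $(\beta,\sigma)$, the residuals $\xi_t=(y_t-\mu_t(\beta))/\sigma$ are i.i.d. standard Gaussian. The differences $D_t=\mu_t(\beta)-\mu_t^*$ are predictable, and $\tilde\eta_t=D_t+\sigma\xi_t$.

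**The noise level.** Let $\varsigma^2=v_G+\varepsilon$, and let $\mathcal G$ be the set of laws of the form $W+\varsigma Z$. This set is convex. It is also weakly closed, because tightness of $W_j+\varsigma Z$ implies tightness of $W_j$. The law of $\eta$ is not in $\mathcal G$. By the Hahn–Banach theorem, there are a bounded continuous $g$ and $c>0$ with

$$
\int g\,d\nu\le\mathbb Eg(\eta)-2c\qquad\text{for all }\nu\in\mathcal G.
$$

If $\sigma\ge\varsigma$, the $\mathbb Q$-conditional law of $\tilde\eta_t$, given the parameters and the past, lies in $\mathcal G$. By Azuma's inequality, the event

$$
\Big\{\sigma\ge\varsigma,\ \ \frac1n\sum_tg(\tilde\eta_t)\ge\mathbb Eg(\eta)-c\Big\}
$$

has exponentially small $\mathbb Q$-probability. With (16), this gives $\mathbb P(\sigma\ge\varsigma)\to0$.

**The two errors.** Fix $\delta>0$. The inequalities

$$
\Big|\frac1n\sum_t\xi_t^2-1\Big|\le\delta,\qquad\Big|\frac1n\sum_tD_t\xi_t\Big|\le\delta(1+\Delta_n^2)\tag{17}
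$$

fail with exponentially small $\mathbb Q$-probability. The first is a chi-square bound. The second follows from Markov's inequality, because $\exp(\pm2\delta\sum D_t\xi_t-2\delta^2\sum D_t^2)$ has mean one.

When (17) holds and $\sigma<\varsigma$, we have $|\mathrm{MSFE}_n-\sigma^2|\le\varsigma^2\delta$ and

$$
\Big|\frac1n\sum_t\tilde\eta_t^2-\Delta_n^2-\sigma^2\Big|\le2\varsigma\delta(1+\Delta_n^2)+\varsigma^2\delta.
$$

If $2\varsigma\delta\le1/2$, this inequality and (16) bound $\Delta_n^2$ by a constant, with $\mathbb P$-probability tending to one. Taking $\delta$ small then proves the theorem. ∎

### C.2 Proof of Theorem 3.12

We first show that

$$
\inf_{\beta\in\mathcal S_n}\mathrm{MSFE}_n(\beta)\ge v-o_P(1).\tag{18}
$$

Let $\rho=(nL_nF_n)^{-3}$. Take a maximal $\rho$-separated subset $\mathcal N_n$ of the stable sparse networks that define $\mathcal S_n$. Its cardinality is at most $[K_n(2F_n/\rho+1)]^{r_n}=e^{o(n)}$. Each $\beta\in\mathcal S_n$ is within $2\rho$ of a member of $\mathcal N_n$.

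If $\max_t|Y_t|\le\sqrt n$, the difference between these two networks acts as a disturbance of size at most $2\rho(L_n+\sqrt n+1)$. By stability, their outputs differ by at most $1/n$ for large $n$. It therefore suffices to prove (18) over $\mathcal N_n$.

Let $[\cdot]$ denote clipping to $[-R,R]$, and let $\|\cdot\|_n$ be the root mean square over $t\le n$. Put $\bar\eta_t=[\tilde\eta_t]-\mathbb E([\tilde\eta_t]\mid Y_{1:t-1})$. Since clipping is 1-Lipschitz,

$$
\mathrm{MSFE}_n^{1/2}=\|\tilde\eta-D\|_n\ge\|\bar\eta-[D]\|_n-\|[\tilde\eta]-\bar\eta\|_n.
$$

For fixed $R$, Azuma's inequality and a union bound give $\max_{\mathcal N_n}|n^{-1}\sum_t\bar\eta_t[D_t]|=o_P(1)$. Hence $\|\bar\eta-[D]\|_n^2\ge\|\bar\eta\|_n^2-o_P(1)$, uniformly over $\mathcal N_n$. Since $\tilde\eta_t$ has conditional mean zero,

$$
\mathbb E\|[\tilde\eta]-\bar\eta\|_n^2\le\mathbb E\|\tilde\eta-[\tilde\eta]\|_n^2.
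$$

The right side tends to zero as $R\to\infty$, uniformly in $n$. Together with (16), this proves (18).

By Theorem 3.11, the posterior concentrates on $\{\mathrm{MSFE}_n\le v_G+2\varepsilon\}$. Since $v_G<v$, (18) gives the first assertion.

Now let the prior be supported on $\mathcal S_n\times(0,\infty)$. Maximizing the likelihood over $\sigma$ gives

$$
\bar p_n(Y_{1:n})\le\Big(2\pi e\inf_{\mathcal S_n}\mathrm{MSFE}_n\Big)^{-n/2}.
$$

For a stationary ergodic process with finite entropy rate, $n^{-1}\log p_n^*(Y_{1:n})\to-\bar{\mathsf H}$ almost surely [26]. Therefore

$$
\frac1n\log\frac{p_n^*}{\bar p_n}\ge\frac12\log(2\pi ev)-\bar{\mathsf H}-o_P(1).
$$

The negative part of the left side has expectation at most $1/n$. Taking expectations proves the first inequality in (6).

Finally, let $v_t=\mathbb E\tilde\eta_t^2$, so that $v_t\to v$. We have $\bar{\mathsf H}\le\mathsf H(Y_t\mid Y_{1:t-1})\le\mathsf H(\tilde\eta_t)$, and hence

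$$
\tfrac12\log(2\pi ev_t)-\bar{\mathsf H}\ge\mathrm{KL}\big(\mathrm{law}(\tilde\eta_t)\,\|\,N(0,v_t)\big).
$$

This shows that $v>0$. Lower semicontinuity of the divergence under weak convergence gives the second inequality in (6). ∎

## D Extension to LSTM Networks

An LSTM with zero initial state computes

$$
z_t=\tanh(wy_{t-1}+V\mathsf h_{t-1}+b),\qquad\mathsf c_t=\mathsf f_t\mathsf c_{t-1}+\mathsf i_tz_t,\qquad\mathsf h_t=\mathsf o_t\tanh\mathsf c_t,\qquad\mu_t=a^\top\mathsf h_t+c.
$$

Products are coordinatewise. The gates $\mathsf i_t,\mathsf f_t,\mathsf o_t$ are logistic functions of affine maps of $(y_{t-1},\mathsf h_{t-1})$. Let $K_n$ now count all of these weights.

**Corollary D.1.** *Theorems 3.6–3.11 hold for this model, with $8r$ replaced by $12r$ and the exponents $7$, $12$ and $14$ replaced by larger absolute constants.*

*Proof.* Let $\iota=E^{-A}$ for a large absolute constant $A$. Start from $\beta^\circ(S,\Omega)$ and multiply its recurrent matrix and its output vector by $2/\iota$. For the $N+2k+1$ neurons that are not idle, choose the gate biases so that $\mathsf i_t=\mathsf f_t=\iota$. This adds at most $4r$ weights. Set all other gate weights to zero. Then change every weight by at most $\rho$, where $\rho(L+B+1)\le\iota^2$.

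Regard $\mathsf c_t$ and $\mathsf h_t$ as functions of $z_{1:t}\in[-1,1]^{Lt}$. Each gate is within $\iota^2$ of its nominal value, which is $\iota$ or $1/2$, and is $\iota^2$-Lipschitz in $\mathsf h_{t-1}$. In particular, all gates are at most $0.6$. By induction, $\mathsf c_t$ and $\mathsf h_t$ are bounded by $2$ and are $2$-Lipschitz.

On the neurons that are not idle, the recursion then gives successively

$$
\mathsf c_t=O(\iota),\qquad\mathsf c_t=\iota z_t+O(\iota^2),\qquad\mathsf h_t=\iota z_t/2+O(\iota^2).
$$

Each bound holds both for the supremum norm and for the Lipschitz constant.

Thus $z_t$ follows the network of Appendix A.1, with errors of size $O(E^7\iota)$ in its pre-activations and its output. These errors are $O(E^7\iota)$-Lipschitz in the states and in $S$, and the pre-activation error at time one is constant. For large $A$ they form a perturbation, so Lemma A.1 and the argument of Appendix A.2 apply. The remaining proofs use only Theorem 3.6, the bound $\|\mathsf h_t\|\le1$, and the Gaussian form of the likelihood. ∎
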